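\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\sH}{\mathsf H}
\newcommand{\eps}{\varepsilon}

\title{Profile Causal Effects over a Continuum of Anchors:\\ Sharp Rates and Dimension-Free Bands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
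The profile causal effect $\Delta(\omega,t)$ is the change that a treatment causes in the probability of a metric ball with center $\omega$ and radius $t$. Simultaneous inference for it is available at finitely many centers, called anchors. A continuum of anchors was left open because the class of balls can be too large in infinite dimensions. We determine how accurately the whole map can be learned when distances have bounded densities. If the distance functions have fat-shattering dimension of order $\eps^{-p}$, the cross-fitted doubly robust estimator has uniform error $n^{-1/2}$ for $p<1$ and $n^{-1/(1+p)}$ for $p>1$, apart from its product remainder. For $p<1$ it has a Gaussian limit and a valid multiplier bootstrap. These rates are minimax optimal in every metric space once the outcome includes one free real coordinate. Every bounded space of negative type has $p\le2$. For these spaces we give a closed-form band that covers all anchors and radii in finite samples, for every outcome law in a randomized experiment. Under bounded densities its width is $n^{-1/3}$, which is optimal. In Euclidean dimension $q\le\infty$, with profiles of smoothness $\beta$, estimation and global testing share the optimal rate $\min\{q^{1/4}n^{-1/2},n^{-\beta/(2\beta+1)}\}$. In Hilbert spaces the critical entropy exponent for root-$n$ inference is two, twice that of the known sufficient condition. In particular, root-$n$ inference holds over all Wasserstein balls of distributions on an interval.
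\end{abstract}

\section{Introduction}

When the outcome of a study is a distribution, a network or a covariance matrix, the analyst often has a distance between outcomes and little else. A distance is enough to define the probability of a ball. These probabilities, indexed by center and radius, form the distance profiles of metric statistics~\citep{dcm}. Song and Zhang~\citep{sz} used them to define the \emph{profile causal effect}
\[
\Delta(\omega,t)=\Pr\{d(\omega,Y(1))\le t\}-\Pr\{d(\omega,Y(0))\le t\},
\]
and built doubly robust simultaneous bands for it at finitely many anchors $\omega$, chosen independently of the analysis sample.

The restriction to finitely many anchors has a cost. Such anchors can miss an effect completely, and choosing them uses up data. A band over all anchors would avoid both problems, and it would remain valid after any search through the anchors. Song and Zhang pose its construction as an open problem and name three obstacles. The class of balls may have uncontrolled entropy. The outcome regressions would have to be accurate uniformly in the anchor. The score variance would have to be bounded below everywhere.

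We show that the first obstacle is governed by one exponent of the space and that the other two can be avoided. The main observation is that a ball is cheaper to describe than its center. To decide which observations lie in a ball, the distance to the center must be known accurately only for the few observations near the boundary sphere. Refining the description on thinner and thinner shells shows that balls have the same entropy exponent as the distance functions $d(\omega,\cdot)$ have in mean square. That exponent is at most two in every bounded space of negative type, even when the anchor set is not totally bounded.

The paper has four main results.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Sharp rates in general metric spaces.} The optimal uniform rate is $n^{-1/2}$ below the exponent $p=1$ and $n^{-1/(1+p)}$ above it (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
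\item \textbf{Root-$n$ inference.} For $p<1$ the estimated map has a Gaussian limit and the multiplier bootstrap is valid, with no variance floor (Theorem~\ref{thm:clt}). For kernel-type learners, uniformity in the anchor is needed only for the smoothing bias (Proposition~\ref{prop:rem}).
\item \textbf{A dimension-free band.} In spaces of negative type, an explicit band covers all anchors and radii with no entropy, density or variance condition (Theorem~\ref{thm:band}).
\item \textbf{The price of dimension.} In Hilbert spaces we find the joint dependence of the optimal rate on sample size, dimension and smoothness. Detecting a nonzero map is as hard as estimating it (Theorem~\ref{thm:hilbert}).
\end{enumerate}

\section{Related Work}

\paragraph{Metric statistics.}
Dubey, Chen and M\"uller~\citep{dcm} give a uniform central limit theorem for distance profiles under bounded densities and the entropy condition $\eps\log\cN(\eps,\Omega,d)\to0$. Their argument passes from a cover of the space to brackets for the balls. The condition fails for the Wasserstein space of an interval, whose entropy has order $1/\eps$. Wang et al.~\citep{wang} obtain a Donsker theorem when the balls form a VC class, and a concentration bound for anchors placed at the sample points. Our results cover anchor sets beyond both conditions and come with lower bounds for arbitrary estimators.

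\paragraph{Causal inference for distributions and objects.}
Uniform inference on counterfactual distribution functions is established for scalar outcomes~\citep{belloni}. For objects, existing targets include mean quantile functions~\citep{lin}, Fr\'echet means~\citep{kurisu} and kernel embeddings~\citep{luedtke}. The estimand and the estimator studied here are those of~\citep{sz}, with cross-fitting as in~\citep{dml}.

\paragraph{Uniform Dvoretzky--Kiefer--Wolfowitz inequalities.}
The closest probabilistic result is due to Bartl and Mendelson~\citep{bm}. They bound empirical distribution functions uniformly over a function class through Talagrand's $\gamma_1$ functional, up to logarithms. They assume bounded densities and subexponential increments relative to the $L_2$ metric of the sampling law. We use entropy that is uniform over laws and need no condition on increments. Our bounds also apply when $\gamma_1$ is infinite, and have no logarithmic loss for $p\ne1$.

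\paragraph{Margin bounds.}
Several tools come from learning theory. Fat-shattering is due to Kearns and Schapire~\citep{ks}. Small mass near a decision boundary is known to improve classification rates~\citep{at}, and shrinking bands around the boundary appear in active learning~\citep{bbz}. Our explicit band combines the Gaussian perturbation of Langford and Shawe-Taylor~\citep{ls} with PAC-Bayesian chaining in the spirit of Audibert and Bousquet~\citep{ab}. The lower bounds use the methods of Assouad and Ingster~\citep{tsybakov,ingster}.

\section{Preliminaries}

Let $(\Omega,d)$ be a separable metric space. Outcomes lie in a Borel set $\cY\subseteq\Omega$ and anchors in $\cW\subseteq\Omega$. We assume that $\cW\cup\cY$ is bounded and scale $d$ so that its diameter is at most one. For $g=(\omega,t)\in\cG=\cW\times\R$, put
\[
f_g(y)=t-d(\omega,y),\qquad B_g=\{y\in\cY:f_g(y)\ge0\}.
\]
We write $\|\cdot\|_\cG$ for the supremum over $\cG$, $\cN$ for covering numbers, and $\mu(u)=\int u\,d\mu$. By separability, suprema over balls reduce to countable suprema.

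\begin{definition}[Complexity of the distance functions]
The \emph{uniform entropy} is
\[
H(\eps)=\sup_Q\log\cN\bigl(\eps,\{d(\omega,\cdot):\omega\in\cW\},L_2(Q)\bigr),
\]
where $Q$ ranges over probability measures on $\cY$. The \emph{fat-shattering dimension} $V(\eps)$ is the supremum of all $m$ with the following property. There are $y_1,\dots,y_m\in\cY$ and levels $s_1,\dots,s_m$ such that, for each $\sigma\in\{-1,1\}^m$, some $\omega_\sigma\in\cW$ satisfies
\begin{equation}\label{eq:shatter}
\sigma_i\{s_i-d(\omega_\sigma,y_i)\}\ge\eps,\qquad i=1,\dots,m.
\end{equation}
\end{definition}

Rudelson and Vershynin~\citep{rv} proved that, for any $p>0$, $V(\eps)=O(\eps^{-p})$ implies $H(\eps)=O(\eps^{-p})$. We use this only in Corollary~\ref{cor:sharp}.

The metric has \emph{negative type} if $d(x,y)=\|\iota(x)-\iota(y)\|^2$ for some map $\iota$ into a Hilbert space. Examples include Hilbert spaces, $L_1$, spheres, real hyperbolic spaces and metric trees~\citep{lyons}. If a power of $d$ has negative type, so does $d^\theta$ for some $\theta\le1$, and this metric has the same balls as $d$. The spaces in which~\citep{dcm} show that profiles determine the law are thus covered after a change of radius scale.

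\begin{proposition}[Entropy of distance functions]\label{prop:entropy}
There is an absolute constant $C$ such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item in every metric space, $H(\eps)\le\log\cN(\eps,\cW,d)$;
\item if $d$ has negative type, $H(\eps)\le C\eps^{-2}$;
\item if $\Omega$ is a subset of a Hilbert space, $H(\eps)\le\log\cN(\delta,\cW,d)+C\delta^2/\eps^2$ for all $\delta>0$. In particular, $\log\cN(\delta,\cW,d)=O(\delta^{-\gamma})$ gives $H(\eps)=O(\eps^{-p})$ with $p=2\gamma/(2+\gamma)$.
\end{enumerate}
\end{proposition}

\section{Causal Framework and Estimator}

\paragraph{Setup.}
We observe $n$ independent copies of $(X,A,Y)$, where $X$ is a covariate vector and $A\in\{0,1\}$ is the treatment. Write $\pi_a(x)=\Pr(A=a\mid X=x)$, $\pi=\pi_1$,
\[
m_a(g;x)=\Pr(Y\in B_g\mid A=a,X=x),\qquad F_a(g)=\Pr\{Y(a)\in B_g\},\qquad \Delta=F_1-F_0.
\]

\paragraph{Scores as measures.}
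Fix $J\ge2$ folds $\cI_j$ of sizes $n_j\ge n/(2J)$. Outside each fold, fit a propensity score $\hat\pi$ with values in $[c_\pi,1-c_\pi]$, and conditional outcome laws $\hat\nu_a(\cdot\mid x)$ on $\cY$. Put $\hat m_a(g;x)=\hat\nu_a(B_g\mid x)$. With the fits for its own fold, unit $i$ defines two measures:
\begin{align*}
\xi_i&=\sum_{a=0}^1(2a-1)\Bigl[\hat\nu_a(\cdot\mid X_i)+\frac{\1\{A_i=a\}}{\hat\pi_a(X_i)}\{\delta_{Y_i}-\hat\nu_a(\cdot\mid X_i)\}\Bigr],\\
\zeta_i&=\tfrac13\{\delta_{Y_i}+\hat\nu_0(\cdot\mid X_i)+\hat\nu_1(\cdot\mid X_i)\}.
\end{align*}
Then $\xi_i(\cY)=0$, $\zeta_i$ is a probability measure, and $|\xi_i|\le M\zeta_i$ with $M=3/c_\pi$. The cross-fitted doubly robust estimator is
\[
\hat\Delta(g)=n^{-1}\sum_{i=1}^n\xi_i(B_g).
\]

\paragraph{Regularity.}
Each result states which of the following conditions it uses.
\begin{itemize}[leftmargin=*,label={}]
\item (A1) \emph{Identification}: $Y=Y(A)$, $Y(a)$ is independent of $A$ given $X$, and $c_\pi\le\pi\le1-c_\pi$.
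\item (A2) \emph{Bounded distance densities}: $t\mapsto F_a(\omega,t)$ is $L$-Lipschitz on $\R$ for all $a$ and $\omega\in\cW$.
\item (A3) \emph{Weighted empirical learner}: on fold $j$, $\hat\nu_a(\cdot\mid x)=\sum_{l\notin\cI_j}W_{al}(x)\delta_{Y_l}$. The weights are nonnegative, sum to one, and satisfy $\int W_{al}\,dP_X\le C_W/n$.
\item (A4) \emph{Exponent}: $H(\eps)\le K\eps^{-p}$ for all $\eps>0$, where $p>0$.
\end{itemize}
Condition (A2) is the anti-concentration condition of~\citep{sz}, with no atom at radius zero. In a Hilbert space it holds whenever two coordinates of $Y(a)$ have a bounded conditional density given the others. Condition (A3) is of the type introduced by Stone~\citep{stone}: no training point has much more than its share of the average weight. It does not require the learner to be consistent, and equal weights satisfy it.

Under (A1), the mean of $\xi_i(B_g)$ given the training data of fold $j$ is $\Delta(g)+R_j(g)$, where
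\begin{equation}\label{eq:R}
R_j(g)=\sum_{a=0}^1(2a-1)\int\Bigl(1-\frac{\pi_a}{\hat\pi_a}\Bigr)\{\hat m_a(g;\cdot)-m_a(g;\cdot)\}\,dP_X .
\end{equation}
Let $R=\sum_j(n_j/n)R_j$. This is the usual product remainder, and it vanishes when the propensity score is known.

\section{Estimation and Inference}

\subsection{General Metric Spaces}

Define
\[
r_n=\begin{cases}n^{-1/2},&p<1,\\ n^{-1/2}\log n,&p=1,\\ n^{-1/(1+p)},&p>1.\end{cases}
\]

\begin{theorem}[Uniform rate]\label{thm:upper}
Under (A1)--(A4),
\[
\E\|\hat\Delta-\Delta-R\|_\cG\le Cr_n,
\]
where $C$ depends only on $p,K,L,c_\pi,C_W$ and $J$.
\end{theorem}

Let $\psi_g$ be the efficient influence function, that is, $\xi_i(B_g)-\Delta(g)$ evaluated at the true nuisance functions. With independent standard normal multipliers $z_i$, let
\[
\mathbb G_n^*(g)=n^{-1/2}\sum_{i=1}^nz_i\{\xi_i(B_g)-\hat\Delta(g)\},
\]
and let $\hat c_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\mathbb G_n^*\|_\cG$ given the data. Below, $\|\cdot\|_2$ is the $L_2(P_X)$ norm, and nuisance errors are maximized over folds.

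\begin{theorem}[Root-$n$ bands over all anchors]\label{thm:clt}
Assume (A1)--(A4) with $p<1$. Suppose that $\|\hat\pi-\pi\|_2=o_P(1)$, that $\|\hat m_a(g;\cdot)-m_a(g;\cdot)\|_2=o_P(1)$ for each fixed $a$ and $g$, and that $\|R\|_\cG=o_P(n^{-1/2})$. Then
\[
\sqrt n(\hat\Delta-\Delta)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\cG),
\]
where $\mathbb G$ is a tight centered Gaussian process with covariance $\E(\psi_g\psi_{g'})$. Moreover, $\mathbb G_n^*\rightsquigarrow\mathbb G$ conditionally in probability. Unless $\mathbb G\equiv0$, the band $\hat\Delta\pm\hat c_{1-\alpha}/\sqrt n$ has simultaneous coverage tending to $1-\alpha$.
\end{theorem}

The proof also shows that, for $p<1$, the balls form a Donsker class under every law with bounded distance densities. Consistency of the regressions is required only one ball at a time. The remaining uniform condition concerns $R$, and the next result controls it.

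\begin{proposition}[Uniform control of the remainder]\label{prop:rem}
Assume (A1)--(A4). Suppose that $W_{al}=0$ unless $A_l=a$, and that the weights and $\hat\pi$ use only the training covariates and treatments. Let
\[
b_n=\max_{j,a}\sup_{g\in\cG}\Bigl\|\sum_{l\notin\cI_j}W_{al}(\cdot)m_a(g;X_l)-m_a(g;\cdot)\Bigr\|_2 .
\]
Then $\|R\|_\cG\le2c_\pi^{-1}\|\hat\pi-\pi\|_2\,b_n+\|\hat\pi-\pi\|_\infty\,O_P(r_n)$.
\end{proposition}

Here $b_n$ is the smoothing bias. For example, if the functions $m_a(g;\cdot)$ share a Lipschitz constant and the weights have bandwidth $h$, then $b_n=O(h)$, however large the anchor set is.

We turn to optimality. Some spaces, such as finite ones, carry no law satisfying (A2), so a lower bound for all spaces needs room for a continuous distribution. We provide it by recording one real number alongside the object. Let $\Omega^+=\Omega\times[0,5]$, with
\[
d^+\{(y,u),(y',u')\}=\tfrac16\{d(y,y')+|u-u'|\},\qquad \cY^+=\cY\times[0,5],\qquad\cW^+=\cW\times\{0\}.
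\]
The uniform entropy of $\Omega^+$ is $H(6\eps)$, so the exponent in (A4) is unchanged. Let $\mathcal P^+$ be the set of experiments on $\Omega^+$ with $\pi\equiv1/2$ that satisfy (A1) and (A2) for a fixed $L\ge2$.

\begin{theorem}[Lower bound in every metric space]\label{thm:lower}
For every $n$, with the infimum taken over all estimators,
\[
\inf_{\tilde\Delta}\sup_{\mathcal P^+}\E\|\tilde\Delta-\Delta\|_\cG\ \ge\ \frac1{60}\,\sup_{\eps>0}\min\Bigl\{\eps,\sqrt{\eps V(\eps)/n}\Bigr\}.
\]
\end{theorem}

Thus a root-$n$ rate forces $V(\eps)=O(1/\eps)$, and uniform consistency forces $V$ to be finite at every scale. Taking $\eps=n^{-1/(1+p)}$, or $\eps$ fixed, and comparing with Theorem~\ref{thm:upper} gives the following.

\begin{corollary}[Minimax rate]\label{cor:sharp}
If $V(\eps)\asymp\eps^{-p}$ as $\eps\to0$, with $p>0$ and $p\ne1$, then the minimax risk over $\mathcal P^+$ has exact order $\max\{n^{-1/2},n^{-1/(1+p)}\}$. The estimator $\hat\Delta$ with $\hat\pi\equiv1/2$ attains it.
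\end{corollary}

\subsection{A Finite-Sample Band in Spaces of Negative Type}

In spaces of negative type, Theorem~\ref{thm:upper} gives the rate $n^{-1/3}$ for every anchor set. The following band attains this rate, and its validity does not depend on (A2)--(A4). Let $k_n=\lceil\log_2n\rceil$. For $0\le l\le k_n$, put
\[
\kappa_l=5\cdot4^l+\log\frac{3J(k_n+1)^2}{\alpha},\qquad
\hat s_{jl}(g)=\frac1{n_j}\sum_{i\in\cI_j}\zeta_i\bigl(e^{-4^lf_g^2/5}\bigr).
\]
The statistic $\hat s_{jl}(g)$ measures the observed and fitted mass within about $2^{-l}$ of the boundary of $B_g$. Define $\hat w=\sum_j(n_j/n)\hat w_j$, where
\begin{equation}\label{eq:width}
\hat w_j(g)=M\min_{0\le k\le k_n}\Biggl[2\hat s_{jk}(g)+\sum_{l=0}^k\Biggl\{2\sqrt{\frac{\kappa_l\hat s_{jl}(g)}{n_j}}+\frac{3\kappa_l}{n_j}\Biggr\}\Biggr].
\end{equation}

\begin{theorem}[Dimension-free band]\label{thm:band}
Let $d$ have negative type. For every law satisfying (A1) and every choice of learners,
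\[
\Pr\bigl\{|\hat\Delta(g)-\Delta(g)-R(g)|\le\hat w(g)\ \text{for all }g\in\cW\times[0,1]\bigr\}\ge1-\alpha .
\]
If (A2) and (A3) also hold, then $\E\sup_g\hat w(g)\le Cn^{-1/3}$, where $C$ depends only on $\alpha,L,c_\pi,C_W$ and $J$.
\end{theorem}

With a known propensity score, $\hat\Delta\pm\hat w$ is therefore a finite-sample band for $\Delta$. Its guarantee includes discrete laws and laws arbitrarily close to degeneracy. With an estimated propensity score, it must be widened by a bound on $|R|$. The width at any ball is computed from the distances to that ball's anchor. Neither the embedding $\iota$ nor an optimization over anchors is needed.

\subsection{Dimension, Smoothness, and Global Testing}

Let $\cY$ be the ball of radius $1/2$ about the origin in $\R^q$, or in $\ell_2$ if $q=\infty$. For an integer $\beta\ge1$, let $\mathcal P_\beta$ be the set of experiments with $\pi\equiv1/2$ that satisfy (A1) and in which every $F_a(\omega,\cdot)$ and its first $\beta-1$ derivatives are $L$-Lipschitz on $\R$. We call $\rho_n$ the \emph{optimal rate} if both of the following hold.
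\begin{itemize}[leftmargin=*]
\item For each $\alpha\in(0,1)$, some estimator satisfies $\Pr(\|\tilde\Delta-\Delta\|_\cG>C_\alpha\rho_n)\le\alpha$ throughout $\mathcal P_\beta$.
\item For every test of $\Delta\equiv0$ against $\|\Delta\|_\cG\ge c\rho_n$ within $\mathcal P_\beta$, the two worst-case error probabilities sum to at least $3/4$.
\end{itemize}
Any estimator yields a test by thresholding $\|\tilde\Delta\|_\cG$. An optimal rate is therefore sharp for estimation and for testing.

\begin{theorem}[Optimal rates in Hilbert spaces]\label{thm:hilbert}
There are $q_0$ and $L_0$, depending only on $\beta$, such that the following hold for $L\ge L_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\cW=\cY$ and $q_0\le q\le\infty$, the optimal rate is
\[
\rho_n=\min\bigl\{q^{1/4}n^{-1/2},\ n^{-\beta/(2\beta+1)}\bigr\},
\]
with constants independent of $n$ and $q$.
\item Let $q=\infty$, $\beta=1$ and $\gamma>2$. There is $\cW\subseteq\cY$ with $\log\cN(\delta,\cW,d)=O(\delta^{-\gamma})$ for which the optimal rate is $n^{-(2+\gamma)/(2+3\gamma)}$.
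\end{enumerate}
\end{theorem}

At a single anchor, a profile is a distribution function and can be estimated at rate $n^{-1/2}$. Part (a) shows that uniformity over an infinite-dimensional ball of anchors turns this into the rate of one-dimensional density estimation. The case $\beta=1$ shows that the width $n^{-1/3}$ in Theorem~\ref{thm:band} cannot be improved for $\alpha<3/8$, since a narrower band would give a better test.

\section{Consequences for Common Outcome Spaces}

By Proposition~\ref{prop:entropy}(c), a Hilbert anchor set with entropy exponent $\gamma<2$ has $p<1$. Theorem~\ref{thm:hilbert}(b) shows that the threshold $\gamma=2$ is sharp. For general metrics the threshold is $\gamma=1$. Indeed, in $c_0$ take $\cW=\{w:|w_j|\le j^{-1/\gamma}/8\}$ and $\cY=\{e_j/2:j\ge1\}$. This anchor set has entropy $O(\delta^{-\gamma})$, and $d(w,e_j/2)=1/2-w_j$ gives $V(\eps)\ge\lfloor(8\eps)^{-\gamma}\rfloor$, so Theorem~\ref{thm:lower} applies.

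Table~\ref{tab} lists the resulting upper bounds. Quantile functions identify $W_2([0,1])$ with the bounded monotone functions in $L_2$, which have $\gamma=1$. A H\"older ball of order $s$ on $[0,1]^k$ has $\gamma=k/s$~\citep[Theorems 2.7.1 and 2.7.5]{vw}.

\begin{table}[htbp]
\centering\small
\caption{Uniform error under (A1)--(A3) for bounded outcomes, apart from $R$. The third column is what bracketing or VC theory gives for the empirical profile. Theorem~\ref{thm:clt} applies in the first two rows.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Outcomes & Anchors & Classical bound & This paper\\
\midrule
Distributions, $W_2([0,1])$ & all & $n^{-1/2}\log n$ & $n^{-1/2}$\\
Functions, $L_2([0,1]^k)$ & H\"older, $k/2<s<k$ & $n^{-s/(s+k)}$ & $n^{-1/2}$\\
Functions, $L_2([0,1]^k)$ & H\"older, $s<k/2$ & $n^{-s/(s+k)}$ & $n^{-(2s+k)/(2s+3k)}$\\
Frobenius or log-Euclidean, $q$ entries & all & $q^{1/2}n^{-1/2}$ & $q^{1/4}n^{-1/2}\wedge n^{-1/3}$\\
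Any space of negative type & all & none & $n^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and Limitations}

The difficulty of learning a profile effect over all anchors is set by how many outcomes the distance functions can shatter with a given margin. In spaces of negative type this number is bounded independently of dimension. An auxiliary design is then not needed for validity, and the worst-case price of dispensing with it is the passage from $n^{-1/2}$ to $n^{-1/3}$.

Several questions remain. At $p=1$ our upper and lower bounds differ by a factor $\log n$. We have not determined the exponent of multivariate Wasserstein spaces, or dimension-free bounds for the affine-invariant metric. The rates treat $L$ as fixed, whereas $L$ is large when distances concentrate. The constants in \eqref{eq:width} are conservative, so at moderate sample sizes a small fixed grid will give narrower intervals. The bootstrap of Theorem~\ref{thm:clt} and the global tests require a supremum over anchors, and we do not address its computation.

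\appendix

\section{Entropy of Distances and of Balls}

We use symmetrization, the contraction principle and Sudakov's inequality in their standard forms~\citep{lt}. We also use the finite maximal inequality: the expected maximum modulus of $N$ centered subgaussian variables with variance proxy $v$ is at most $\sqrt{2v\log(2N)}$.

\subsection{Proof of Proposition~\ref{prop:entropy}}

Part (a) follows from the triangle inequality.

Consider functions $y\mapsto\langle w,x(y)\rangle$ with $\|w\|\le b$ and $\|x(y)\|\le1$. Their $L_2(Q)$ distance is the canonical metric of the process $\langle w,G\rangle$, where $G$ is a centered Gaussian vector with covariance $\int x\otimes x\,dQ$. This covariance has trace at most one, so $\E\sup_w\langle w,G\rangle\le b$. By Sudakov's inequality, such a linear class has entropy at most $Cb^2/\eps^2$.

For (b), translate $\iota$ so that it vanishes at one anchor. Then $\|\iota\|\le1$ on $\cW\cup\cY$, and
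\begin{equation}\label{eq:linear}
f_g(y)=-\|\iota(y)\|^2+\langle w_g,x(y)\rangle,
\end{equation}
where
\[
x(y)=3^{-1/2}\bigl(1,\sqrt2\,\iota(y)\bigr),\qquad w_g=3^{1/2}\bigl(t-\|\iota(\omega)\|^2,\sqrt2\,\iota(\omega)\bigr).
\]
Here $\|x(y)\|\le1$, and $\|w_g\|\le3$ for $t\in[0,1]$. Taking $t=0$ proves (b). By scaling, the bound is $CD^2/\eps^2$ on a set of diameter $D$.

For (c), cover $\cW$ by balls of radius $\delta$. Fix one of them and move its center to the origin. On $\{\|y\|\le2\delta\}$, part (b) applies with diameter $4\delta$. For $\|y\|>2\delta$ and $\|v\|,\|v'\|\le\delta$, we have $\|y-v\|+\|y-v'\|\ge\|y\|$, and hence
\[
\bigl|\|y-v\|-\|y-v'\|\bigr|\le\frac{\bigl|\|y-v\|^2-\|y-v'\|^2\bigr|}{\|y\|}=\bigl|\langle w(v)-w(v'),x'(y)\rangle\bigr|,
\]
with $w(v)=(\|v\|^2/\delta,2v)$ and $x'(y)=(\delta,-y)/\|y\|$. These vectors have norms at most $3\delta$ and $2$. For each of the two regions, the anchors in the ball can therefore be split into at most $\exp(C\delta^2/\eps^2)$ cells whose distance functions have $L_2(Q)$ diameter at most $\eps/2$ on that region. The common refinement proves the inequality. The last claim follows by taking $\delta=\eps^{2/(2+\gamma)}$. \qed

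\subsection{Refinement on Shells}

Let $\mathcal F=\{f_g:\omega\in\cW,\ -2\le t\le3\}$. Other radii produce no further balls, and no further functions $\phi\circ f_g$ in Lemma~\ref{lem:shell}. Let $\sH$ be a majorant of the uniform $L_2$ entropy of $\mathcal F$, with centers taken in $\mathcal F$. We require $\sH(1)\ge1$ and
\begin{equation}\label{eq:regular}
\lambda^{-p_+}\le\sH(\lambda\eps)/\sH(\eps)\le\lambda^{-p_-}\qquad(\lambda\ge1,\ \eps>0)
\end{equation}
for some $0<p_-\le p_+$. Constants may depend on $p_\pm$ and $\sH(1)$. Discretizing $t$ adds $\log(1+C/\eps)$ to the entropy, and $\mathcal F$ has diameter at most six. Under (A4) we may therefore take $\sH(\eps)=K'\eps^{-p}$.

For a finite measure $Q$, define its \emph{shell constant} above scale $\eps$ by
\[
\Lambda_\eps(Q)=\sup\bigl\{r^{-1}Q(|f_g|\le r):g\in\cG,\ r\ge\eps\bigr\}.
\]
It is monotone and subadditive in $Q$. For a probability measure and $\eps\le1$, it lies in $[1,1/\eps]$. Covering $[-r,r]$ by $\lceil r/\eps\rceil$ intervals of length $2\eps$ gives
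\begin{equation}\label{eq:onescale}
\eps\Lambda_\eps(Q)\le2\sup_gQ(|f_g|\le\eps).
\end{equation}

\begin{lemma}[From distances to balls]\label{lem:shell}
Let $Q$ be a probability measure, let $\eps,\theta\in(0,1]$, and put $\Lambda=\Lambda_\eps(Q)$. Let $\phi:\R\to[0,1]$ be $\eps^{-1}$-Lipschitz and constant on each of $(-\infty,-2\eps]$ and $[2\eps,\infty)$. There is a set of at most $\exp\{C\sH(\theta\eps)\}$ functions $\cY\to[0,1]$ that approximates every $\phi\circ f_g$ within $21\theta\Lambda\eps$ in $L_1(Q)$.

Consequently, the balls have a net of at most $\exp\{C\sH(\eps)\}$ balls, of radius $44\Lambda\eps$ in the semimetric $Q(B_g\triangle B_{g'})$.
\end{lemma}

\begin{proof}
Put $\eps_l=2^l\eps$ and $\eta_l=2^{l/4}\theta\eps$, and let $N\ge0$ be the least integer with $\eps_N\ge1$. Given $f\in\mathcal F$, we build sets $E_N\supseteq\dots\supseteq E_0$, starting from $E_N=\cY$.

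Once $E_l$ is defined, fix a minimal $\eta_l$-net of $\mathcal F$ in $L_2(Q(\cdot\mid E_l))$. The net depends only on $l$ and $E_l$; if $Q(E_l)=0$, use any one element of $\mathcal F$. Let $f_l$ be a net element nearest to $f$. For $l\ge1$, set
\[
E_{l-1}=E_l\cap\{|f_l|\le3\eps_l\}.
\]
Because $f_l\in\mathcal F$, we have $Q(E_l)\le6\Lambda\eps_l$ for all $l<N$. The same bound is trivial for $l=N$. Define $\tilde\phi=\phi\circ f_l$ on $E_l\setminus E_{l-1}$, with $E_{-1}=\emptyset$.

Let $l\ge1$. On $E_l\setminus E_{l-1}$ we have $|f_l|>3\eps_l$, so $\phi\circ f\ne\tilde\phi$ forces $|f-f_l|>\eps_l$. By Chebyshev's inequality, this happens on a set of mass at most
\[
Q(E_l)\,\eta_l^2/\eps_l^2\le6\theta^2\Lambda\eps\,2^{-l/2}.
\]
On $E_0$, the Lipschitz property bounds the $L_1$ error by $Q(E_0)\eta_0/\eps\le6\theta\Lambda\eps$. The total error is at most $6\theta\Lambda\eps\sum_{l\ge0}2^{-l/2}\le21\theta\Lambda\eps$.

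The function $\tilde\phi$ is determined by $(f_N,\dots,f_0)$. Given the preceding choices, $f_l$ has at most $e^{\sH(\eta_l)}$ possible values, and $\sum_l\sH(\eta_l)\le C\sH(\theta\eps)$ by \eqref{eq:regular}. This proves the first claim.

For the second, take $\theta=1$ and let $\phi$ rise linearly from $0$ to $1$ on $[-\eps,0]$. Then $Q|\1_{B_g}-\phi\circ f_g|\le\Lambda\eps$, which gives a cover of radius $22\Lambda\eps$. Moving its centers into the class of balls at most doubles the radius.
\end{proof}

\section{Proofs of the Upper Bounds}

\subsection{Independent Random Measures}

In this subsection, $(\xi_i,\zeta_i)_{i\le n}$ are any i.i.d.\ pairs in which $\zeta_i$ is a probability measure and $|\xi_i|\le M\zeta_i$. Put $Q=\E\zeta_1$ and $Q_n=n^{-1}\sum_i\zeta_i$. Let $\eps_*$ solve $\sH(\eps_*)=n\eps_*$, and write $\hat\Lambda=\Lambda_{\eps_*}(Q_n)$. We may assume $\eps_*\le1$, since otherwise $n$ is bounded. Replacing the sample size by a fixed fraction of $n$, with the same $\eps_*$, changes only the constants.

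We will apply Lemma~\ref{lem:shell} to $Q_n$. The next lemma bounds the required shell constant in terms of itself.

\begin{lemma}[Empirical shells]\label{lem:self}
$\E\hat\Lambda\le C\Lambda_{\eps_*}(Q)$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_*$ and take $\phi(u)=\min\{1,(2-|u|/\eps)_+\}$. Then $Q(\phi\circ f_g)\le2\eps\Lambda_\eps(Q)$. By \eqref{eq:onescale} and symmetrization with random signs $z_i$,
\[
\eps\,\E\hat\Lambda\le4\eps\Lambda_\eps(Q)+4\,\E\sup_g\Bigl|\frac1n\sum_iz_i\zeta_i(\phi\circ f_g)\Bigr|.
\]
Condition on the $\zeta_i$ and apply Lemma~\ref{lem:shell} to $Q_n$ with $\theta=1/168$. Replacing $\phi\circ f_g$ by its approximant $\tilde\phi$ changes the signed average by at most $\hat\Lambda\eps/8$. Each approximant that is used satisfies
\[
n^{-1}\sum_i\zeta_i(\tilde\phi)^2\le Q_n(\tilde\phi)\le3\hat\Lambda\eps .
\]
The finite maximal inequality bounds the expected maximum over approximants by $C\{\hat\Lambda\eps\sH(\theta\eps)/n\}^{1/2}\le C\eps\hat\Lambda^{1/2}$. Therefore
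\[
\E\hat\Lambda\le4\Lambda_\eps(Q)+\tfrac12\E\hat\Lambda+C(\E\hat\Lambda)^{1/2}.
\]
Since $\hat\Lambda\le1/\eps$ and $\Lambda_\eps(Q)\ge1$, the claim follows.
\end{proof}

Let $\mathbb S(g)=n^{-1/2}\sum_iz_i\xi_i(B_g)$, where the $z_i$ are random signs or standard normal variables. Given the measures, $\mathbb S$ is subgaussian for the semimetric $e$ defined by
\[
e(g,g')^2=\frac1n\sum_i\{\xi_i(B_g)-\xi_i(B_{g'})\}^2\le M^2Q_n(B_g\triangle B_{g'}).
\]
For $\eps_l=2^l\eps_*\le1$, let $g_l$ be a point nearest to $g$ in the net that Lemma~\ref{lem:shell} provides for $Q_n$ at scale $\eps_l$. At the finest scale,
\[
|\mathbb S(g)-\mathbb S(g_0)|\le C\hat\Lambda\sqrt n\,\eps_*\max_i|z_i|.
\]
There are at most $\exp\{C\sH(\eps_l)\}$ links $(g_l,g_{l+1})$, each of $e$-length at most $C(\hat\Lambda\eps_l)^{1/2}$. The finite maximal inequality and $\hat\Lambda\ge1$ give
\begin{equation}\label{eq:chain}
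\E_z\sup_g|\mathbb S(g)-\mathbb S(g_k)|\le C\hat\Lambda\Bigl\{\sqrt n\,\eps_*\,\E\max_i|z_i|+\sum_{l\le k}\sqrt{\eps_l\sH(\eps_l)}\Bigr\}.
\end{equation}
The coarsest net has bounded size, and $\sqrt n\,\eps_*=\{\eps_*\sH(\eps_*)\}^{1/2}$. For random signs, Lemma~\ref{lem:self} now yields
\begin{equation}\label{eq:global}
\E\|\mathbb S\|_\cG\le C\Lambda_{\eps_*}(Q)\sum_{l\ge0:\,\eps_l\le1}\sqrt{\eps_l\sH(\eps_l)}.
\end{equation}
If $\sH(\eps)=K'\eps^{-p}$, then $\eps_*\asymp n^{-1/(1+p)}$ and the terms are proportional to $\eps_l^{(1-p)/2}$. In all three regimes, their sum is at most $C\sqrt n\,r_n$.

\subsection{Proof of Theorem~\ref{thm:upper}}

The law $P_Y$ is dominated by the sum of the two potential-outcome laws, so (A2) gives $\Lambda_\eps(P_Y)\le4L$ for all $\eps$. Let $\mathbb P_{-j}$ be the empirical law of the training outcomes for fold $j$. Lemma~\ref{lem:self}, applied to point masses, gives $\E\Lambda_{\eps_*}(\mathbb P_{-j})\le C$.

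Given the training data, the pairs $(\xi_i,\zeta_i)_{i\in\cI_j}$ are i.i.d. By (A3), the conditional mean $Q$ of $\zeta_i$ satisfies
\begin{equation}\label{eq:dom}
Q\le P_Y+C_W\mathbb P_{-j}.
\end{equation}
Hence $\E\Lambda_{\eps_*}(Q)\le C$. A second application of Lemma~\ref{lem:self} shows that, on every fold,
\begin{equation}\label{eq:Lhat}
\E\hat\Lambda\le C.
\end{equation}
Conditional symmetrization and \eqref{eq:global} give
\[
\E\sup_g\Bigl|n_j^{-1}\sum_{i\in\cI_j}\xi_i(B_g)-\Delta(g)-R_j(g)\Bigr|\le Cr_n .
\]
Averaging over folds completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

\emph{Finite-dimensional laws.} For fixed $g$, the fitted score converges in probability to the true score in $L_2$, by the consistency assumptions and the bound on $\hat\pi$. Chebyshev's inequality on each fold gives
\[
\sqrt n\{\hat\Delta(g)-\Delta(g)-R(g)\}=n^{-1/2}\sum_i\psi_g(X_i,A_i,Y_i)+o_P(1).
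\]
For the same reason, the empirical covariances of the fitted scores converge to $\E(\psi_g\psi_{g'})$. This proves finite-dimensional convergence for the estimator and for $\mathbb G_n^*$.

\emph{Equicontinuity.} Let $\varrho(g,g')=P_Y(B_g\triangle B_{g'})$. By Lemma~\ref{lem:shell}, $(\cG,\varrho)$ is totally bounded. Fix a fold and $\eta\in(0,1)$, and let $\hat\delta=\sup\{e(g,g'):\varrho(g,g')\le\eta\}$.

The quantity $e^2$ is an average of squares of variables bounded by $2M$. By symmetrization, contraction and \eqref{eq:global}, its largest deviation from its mean given the training data has expectation $O(r_n)$. By \eqref{eq:dom}, that mean is at most $M^2(P_Y+C_W\mathbb P_{-j})(B_g\triangle B_{g'})$. The same contraction argument for point masses shows that
\[
\E\sup_{g,g'}\bigl|\mathbb P_{-j}(B_g\triangle B_{g'})-\varrho(g,g')\bigr|=O(r_n).
\]
Thus $\E\hat\delta^2\le C\eta+o(1)$.

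For large $n$, choose $k$ with $\eta/2<\eps_k\le\eta$. Pairs with $\varrho(g,g')\le\eta$ give at most $\exp(C\eta^{-p})$ pairs $(g_k,g_k')$, each at $e$-distance at most $\hat\delta+C(\hat\Lambda\eta)^{1/2}$. Since $p<1$, we have $\eps_*\sqrt{n\log n}\to0$. The finite maximal inequality, \eqref{eq:chain} and \eqref{eq:Lhat} give, for both kinds of multipliers,
\[
\limsup_{n\to\infty}\E\sup_{\varrho(g,g')\le\eta}|\mathbb S(g)-\mathbb S(g')|\le C\eta^{(1-p)/2}.
\]
The right side tends to zero with $\eta$. With random signs, symmetrization now gives asymptotic equicontinuity of $\sqrt n(\hat\Delta-\Delta-R)$, and hence the weak limit.

With normal multipliers, the same bound controls $\mathbb G_n^*$ except for the centering term $\hat\Delta(g)\,n^{-1/2}\sum_iz_i$. This term is asymptotically equicontinuous because $\|\hat\Delta-\Delta\|_\cG=o_P(1)$ and, by overlap, $|\Delta(g)-\Delta(g')|\le2\varrho(g,g')/c_\pi$. Markov's inequality turns the modulus bound into a conditional one, which proves the bootstrap limit. If $\mathbb G\not\equiv0$, the distribution function of $\|\mathbb G\|_\cG$ is continuous and strictly increasing on $[0,\infty)$~\citep{gmr}. The bootstrap quantile is then consistent, and the coverage statement follows. \qed

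\subsection{Proof of Proposition~\ref{prop:rem}}

Fix a fold and an arm. In \eqref{eq:R}, add and subtract $\sum_lW_{al}(\cdot)m_a(g;X_l)$. By the Cauchy--Schwarz inequality, the bias part is at most $c_\pi^{-1}\|\hat\pi-\pi\|_2b_n$. The other part is
\[
\sum_{l\notin\cI_j}v_l\{\1_{B_g}(Y_l)-m_{A_l}(g;X_l)\},\qquad v_l=\int(1-\pi_a/\hat\pi_a)W_{al}\,dP_X .
\]
By (A3), $|v_l|\le C\|\hat\pi-\pi\|_\infty/n$. Given the training covariates and treatments, the $v_l$ are fixed and the summands are independent and centered. Symmetrization and contraction bound the conditional expected supremum by $C\|\hat\pi-\pi\|_\infty$ times the conditional expectation of $\sup_g|n^{-1}\sum_lz_l\1_{B_g}(Y_l)|$. By \eqref{eq:global}, this last supremum has mean $O(r_n)$. Markov's inequality completes the proof. \qed

\section{Proofs for the Dimension-Free Band}

Let $Z$ be standard normal with distribution function $\Phi$, and write $T_h\chi(u)=\E\chi(u+hZ)$.

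\begin{lemma}[One scale]\label{lem:pb}
Let $d$ have negative type. Let $(\xi_i,\zeta_i)_{i\le n}$ be i.i.d., with $\zeta_i$ a probability measure and $|\xi_i|\le\zeta_i$. Put $\mu=\E\xi_1$, $\mu_n=n^{-1}\sum_i\xi_i$ and $Q_n=n^{-1}\sum_i\zeta_i$. Fix $h,\lambda>0$ and a Borel function $\chi$ with $\lambda\|\chi\|_\infty\le1/2$. With probability at least $1-\delta$, for all $g\in\cW\times[0,1]$,
\[
(\mu-\mu_n)(T_h\chi\circ f_g)\le\lambda\,Q_n\{T_h(\chi^2)\circ f_g\}+\frac{5h^{-2}+\log(1/\delta)}{\lambda n}.
\]
\end{lemma}

\begin{proof}
Write \eqref{eq:linear} in coordinates of $\ell_2$. Let $\Pi_0$ be the law of an i.i.d.\ standard normal sequence $\Gamma$, and let $\Pi_g$ be its translate by $w_g/h$. Then
\[
\mathrm{KL}(\Pi_g,\Pi_0)=\|w_g\|^2/(2h^2)\le5h^{-2}.
\]
Define
\[
\chi_\Gamma(y)=\E_Z\,\chi\Bigl(-\|\iota(y)\|^2+h\sum_k\Gamma_kx_k(y)+h\sqrt{1-\|x(y)\|^2}\,Z\Bigr),
\]
where the series is set to zero if it diverges. For fixed $y$, the argument of $\chi$ has law $N(f_g(y),h^2)$ under $\Pi_g$. Hence
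\[
\int\chi_\Gamma\,d\Pi_g=T_h\chi\circ f_g,\qquad\int\chi_\Gamma^2\,d\Pi_g\le T_h(\chi^2)\circ f_g .
\]
Put
\[
D(\Gamma)=\sum_i\bigl[\lambda\{\mu(\chi_\Gamma)-\xi_i(\chi_\Gamma)\}-\lambda^2\xi_i(\chi_\Gamma)^2\bigr].
\]
The inequality $e^{-x-x^2}\le1-x$ for $|x|\le1/2$ shows that $\E e^{D(\Gamma)}\le1$ for each fixed $\Gamma$. By Fubini's theorem and Markov's inequality, $\int e^D\,d\Pi_0\le1/\delta$ with probability at least $1-\delta$. On this event, the variational formula for relative entropy gives
\[
\int D\,d\Pi_g\le5h^{-2}+\log(1/\delta)\qquad\text{for all }g.
\]
Use $\xi_i(\chi_\Gamma)^2\le\zeta_i(\chi_\Gamma^2)$ and divide by $\lambda n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:band}}

\emph{Coverage.} Fix a fold and condition on its training data. Use $\mu$, $\mu_n$ and $Q_n$ for that fold, and omit the index $j$ from $\hat s_{jl}$. Put $h_l=2^{-l}$ and
\[
\chi_0(v)=\1\{v\ge0\}-\tfrac12,\qquad\chi_l(v)=\1\{v\ge0\}-\Phi\bigl(v/(\sqrt3h_l)\bigr)\quad(l\ge1).
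\]
For $l\ge1$ we have $T_{h_l}\chi_l(u)=\Phi(u/h_l)-\Phi(u/h_{l-1})$. Therefore
\begin{equation}\label{eq:tele}
\sum_{l=0}^kT_{h_l}\chi_l(u)=\Phi(u/h_k)-\tfrac12 .
\end{equation}
We use two Gaussian facts:
\begin{equation}\label{eq:gauss}
\Phi(-|x|)\le\tfrac12e^{-x^2/2},\qquad\E\,e^{-(u+hZ)^2/(3h^2)}=\sqrt{3/5}\;e^{-u^2/(5h^2)}.
\end{equation}
They give $T_{h_l}(\chi_l^2)(u)\le\frac13e^{-u^2/(5h_l^2)}$ for $l\ge1$. The same bound holds for $l=0$ and $|u|\le1$, because $\frac14\le\frac13e^{-1/5}$.

Apply Lemma~\ref{lem:pb} with $\delta=\alpha/\{3J(k_n+1)^2\}$ to $\pm\xi_i/M$ and $\chi_l$ at scale $h_l$, for all $l\le k_n$ and all $\lambda\in\{1,\frac12,\dots,2^{-k_n}\}$. This gives
\begin{equation}\label{eq:link}
\bigl|(\mu-\mu_n)(T_{h_l}\chi_l\circ f_g)\bigr|\le M\min_\lambda\Bigl\{\frac{\lambda\hat s_l}3+\frac{\kappa_l}{\lambda n_j}\Bigr\}\le M\Bigl\{2\sqrt{\frac{\kappa_l\hat s_l}{n_j}}+\frac{\kappa_l}{n_j}\Bigr\}.
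\end{equation}
For the last step, take the largest grid value not exceeding $\{3\kappa_l/(n_j\hat s_l)\}^{1/2}$. Such a value exists because this number is at least $1/n$.

Next apply the lemma to $\zeta_i$ in place of $\xi_i$, with $\chi(v)=e^{-v^2/(3h_k^2)}$ and $\lambda=1/2$, for each $k\le k_n$. Since $\chi^2\le\chi$, the second identity in \eqref{eq:gauss} shows that the conditional mean $s_k(g)$ of $\hat s_k(g)$ satisfies
\[
s_k\le\tfrac32\hat s_k+3\kappa_k/n_j .
\]
The first bound in \eqref{eq:gauss} then gives
\begin{equation}\label{eq:resid}
\bigl|(\mu-\mu_n)\{\1_{B_g}-\Phi(f_g/h_k)\}\bigr|\le\tfrac M2(s_k+\hat s_k)\le M(2\hat s_k+2\kappa_k/n_j).
\end{equation}
We have used at most $3(k_n+1)^2$ events per fold, so all of them hold on all folds with probability at least $1-\alpha$. The constant in \eqref{eq:tele} contributes nothing, because $\xi_i(\cY)=0$. Adding \eqref{eq:link} over $l\le k$ to \eqref{eq:resid} gives $|(\mu-\mu_n)(B_g)|\le\hat w_j(g)$. Since $\mu(B_g)=\Delta(g)+R_j(g)$, coverage follows by averaging over folds.

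\emph{Width.} By Proposition~\ref{prop:entropy}(b), (A4) holds with $p=2$. So \eqref{eq:Lhat} holds with $\eps_*\asymp n^{-1/3}$. If $h_l\ge\eps_*$, then
\[
\hat s_l(g)\le\sum_{i\ge0}e^{-i^2/5}Q_n\{|f_g|\le(i+1)h_l\}\le C\hat\Lambda h_l .
\]
Also $\kappa_l=5h_l^{-2}+O(\log\log n)$. For any fixed $c>0$ and $\eps_*\le h_k\le Cn^{-c}$, summing the geometric series gives
\begin{equation}\label{eq:sum}
\sup_g\sum_{l=0}^k\Bigl\{\sqrt{\frac{\kappa_l\hat s_l(g)}{n_j}}+\frac{\kappa_l}{n_j}\Bigr\}\le\frac{C\hat\Lambda}{\sqrt{nh_k}}.
\end{equation}
With $h_k\asymp n^{-1/3}$ we obtain $\sup_g\hat w_j(g)\le C\hat\Lambda n^{-1/3}$. Now use \eqref{eq:Lhat}. \qed

\subsection{Upper Bounds in Theorem~\ref{thm:hilbert}}

Use $\hat\pi\equiv1/2$ and equal weights. Then $R=0$ and (A3) holds. The upper bound in (b) follows from Theorem~\ref{thm:upper} and Proposition~\ref{prop:entropy}(c).

\emph{The rate $q^{1/4}n^{-1/2}$.} For $\eps\le q^{-1/2}$, apply Proposition~\ref{prop:entropy}(c) with $\delta=\eps\sqrt q$. The volume bound $\log\cN(\delta,\cW,d)\le q\log(3/\delta)$ gives $H(\eps)\le Cq^{3/4}\eps^{-1/2}$. Together with Proposition~\ref{prop:entropy}(b), this allows
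\[
\sH(\eps)=C\min\{\eps^{-2},q^{3/4}\eps^{-1/2}\},
\]
which satisfies \eqref{eq:regular} with $p_-=1/2$ and $p_+=2$. The terms in \eqref{eq:global} decay geometrically on both sides of $\eps=q^{-1/2}$, so their sum is at most $Cq^{1/4}$. The proof of Theorem~\ref{thm:upper} gives $\E\|\hat\Delta-\Delta\|_\cG\le Cq^{1/4}n^{-1/2}$.

\emph{The rate $n^{-\beta/(2\beta+1)}$.} Let $\hat\Delta_h(g)=n^{-1}\sum_i\xi_i\{\Phi(f_g/h)\}$. Its mean is $\E\Delta(\omega,t+hZ)$. Choose $c_0,\dots,c_{\beta-1}$ to solve the Vandermonde system $\sum_ic_i2^{ik}=\1\{k=0\}$ for $0\le k<\beta$. Set
\[
\tilde\Delta=\sum_{i=0}^{\beta-1}c_i\hat\Delta_{2^ih}\quad\text{for }t\in[0,1],
\]
and $\tilde\Delta=0$ for other $t$, where $\Delta$ also vanishes. By Taylor's formula in $t$, the bias is at most $Ch^\beta$. Take a dyadic $h\ge\eps_*$ of order $n^{-1/(2\beta+1)}$. By \eqref{eq:tele}, \eqref{eq:link}, \eqref{eq:sum} and \eqref{eq:Lhat}, the uniform stochastic error is at most $C_\alpha(nh)^{-1/2}$ with probability at least $1-\alpha$. Both terms have order $n^{-\beta/(2\beta+1)}$. \qed

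\section{Proofs of the Lower Bounds}

In both constructions there are no covariates, and $A$ is a fair coin independent of the potential outcomes.

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $m\ge1$ points satisfying \eqref{eq:shatter}. They are distinct, $s_i\in[0,1]$, and $\eps\le1/2$. Let $\varphi$ be the odd function with
\[
\varphi(x)=\min\{x,\ \eps,\ (1+\eps-x)_+\}\qquad(x\ge0).
\]
It equals $\eps$ on $[\eps,1]$ and vanishes outside $[-\frac32,\frac32]$. Its derivative has modulus one on a set of length $4\eps$ and is zero elsewhere. Put $a=\frac13\min\{1,\sqrt{m/(n\eps)}\}$.

For $\tau\in\{-1,1\}^m$, let $Y(1)=(y_I,U)$, where $I$ is uniform on $\{1,\dots,m\}$ and
\[
\Pr(U\le u\mid I=i)=\tfrac15\{u+a\tau_i\varphi(u+s_i-3)\},\qquad0\le u\le5 .
\]
Let $Y(0)$ have the same form with $a=0$. The conditional density of $U$ lies in $[\frac1{10},\frac3{10}]$. The $d^+$-distance from any anchor therefore has density at most $2$, so these experiments belong to $\mathcal P^+$.

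The ball $g_\sigma=((\omega_\sigma,0),\frac12)$ is the event $U\le3-d(\omega_\sigma,y_I)$. By \eqref{eq:shatter}, $\varphi\{s_i-d(\omega_\sigma,y_i)\}=\eps\sigma_i$, and hence
\[
\Delta_\tau(g_\sigma)=\frac{a\eps}{5m}\langle\sigma,\tau\rangle .
\]
Taking $\sigma=\tau$ gives $\|\Delta_\tau-\Delta_{\tau'}\|_\cG\ge\frac{2a\eps}{5m}\mathrm{Ham}(\tau,\tau')$, where $\mathrm{Ham}$ is the Hamming distance. Given an estimator $\tilde\Delta$, let $\hat\tau$ minimize $\|\tilde\Delta-\Delta_{\hat\tau}\|_\cG$. The triangle inequality gives
\[
\|\tilde\Delta-\Delta_\tau\|_\cG\ge\frac{a\eps}{5m}\,\mathrm{Ham}(\hat\tau,\tau).
\]

Suppose that $\tau$ and $\tau'$ differ in one coordinate. Bounding relative entropy by the $\chi^2$ divergence, the two sample laws have relative entropy at most
\[
\frac n{2m}\cdot\frac{(2a/5)^2\cdot4\eps}{1/10}=\frac{16na^2\eps}{5m}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. Averaged over $\tau$, each coordinate of $\hat\tau$ is therefore wrong with probability at least $1/4$. The average risk is at least
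\[
\frac{a\eps}{20}=\frac1{60}\min\bigl\{\eps,\sqrt{m\eps/n}\bigr\}.
\]
Taking the supremum over admissible $m$ and $\eps$ completes the proof. \qed

\subsection{Lower Bounds in Theorem~\ref{thm:hilbert}}

\begin{lemma}[A hidden anchor]\label{lem:hidden}
There are $m_0,L_0,c>0$, depending only on $\beta$, with the following property. Let $m\ge m_0$ and $L\ge L_0$. Suppose that $\cW\subseteq\cY$ contains $\omega_\tau=(0,b\tau)\in\R^{2\beta}\times\R^m$ for some $b>0$ and all $\tau\in\{-1,1\}^m$. Then every test of $\Delta\equiv0$ against
\[
\|\Delta\|_\cG\ge c\min\bigl\{b^\beta,\sqrt{bm/n}\bigr\}
\]
within $\mathcal P_\beta$ has worst-case error probabilities summing to at least $3/4$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $U\in\R^{2\beta}$ be rotation invariant. Let $|U|^2$ have a fixed smooth density, supported in $[\frac1{32},\frac18]$ and equal to a constant $c_*>0$ near $\frac1{16}$. Let $T$ be uniform on $\{-1,1\}^m$ and independent of $U$. Under the null, both potential outcomes have the law $P_0$ of $(U,T/(4\sqrt m))$, which lies in $\cY$.

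Fix a nonzero smooth $\varphi\ge0$ supported in $[-\frac14,\frac14]$, with $|\varphi'|\le1$. Put
\[
Z_\tau=\langle\tau,T\rangle/\sqrt m,\qquad\chi_\tau=\cos Z_\tau-\E\cos Z_\tau,\qquad a=c_1\min\bigl\{b^{\beta-1},\sqrt{m/(nb)}\bigr\},
\]
where $c_1\le1/2$ is chosen below. Under alternative $\tau$, keep $Y(0)\sim P_0$ and let $Y(1)$ have density
\[
1+a\,\chi_\tau\,\varphi'\bigl\{(|U|^2-\tfrac1{16})/b\bigr\}
\]
with respect to $P_0$. Since $b\le1/(2\sqrt m)$, the perturbation is supported where the density of $|U|^2$ is constant, provided $m_0$ is large. It therefore integrates to zero given $T$, and the display is a probability density.

\emph{Smoothness at every anchor.} Given $T$, the vector $U$ has a smooth density $\varpi$. Its derivatives up to order $\beta-1$ are bounded by a constant, because $a\le b^{\beta-1}$. For any $\omega\in\cY$ with first block $u_0$, we have $d(\omega,Y)^2=|U-u_0|^2+v$, where $v\in[0,1]$ is fixed given $T$. The conditional distribution function $G$ of $|U-u_0|^2$ satisfies
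\[
G'(s)=\tfrac12s^{\beta-1}\int_{S^{2\beta-1}}\varpi(u_0+\sqrt s\,\vartheta)\,d\vartheta\qquad(s>0),
\]
and $G(s)=1$ for $s\ge1$. Differentiating gives $|G^{(k)}(s)|\le Cs^{\beta-k}$ for $0<s\le1$ and $0\le k\le\beta$. So $G$ and its first $\beta-1$ derivatives are Lipschitz on $\R$ and vanish on $(-\infty,0]$. The same holds for $t\mapsto\1\{t\ge0\}G(t^2-v)$, with constants depending only on $\beta$. Averaging over $T$ shows that all these experiments lie in $\mathcal P_\beta$ once $L\ge L_0$.

\emph{Separation.} We have $d(\omega_\tau,Y)^2=|U|^2+\frac1{16}+b^2m-bZ_\tau/2$. With $t^2=\frac18+b^2m$, the ball about $\omega_\tau$ is the event $|U|^2\le\frac1{16}+bZ_\tau/2$. Hence
\[
\Delta_\tau(\omega_\tau,t)=c_*ab\,\E\{\chi_\tau\varphi(Z_\tau/2)\}.
\]
The expectation does not depend on $\tau$. By the central limit theorem, it converges to $\E\{(\cos Z-e^{-1/2})\varphi(Z/2)\}$ as $m\to\infty$. This limit is positive, because $\cos x>e^{-1/2}$ for $|x|\le\frac12$. For $m\ge m_0$ we obtain $\|\Delta_\tau\|_\cG\ge c_2ab$.

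\emph{Indistinguishability.} Let $o=\langle\tau,\tau'\rangle/m$, $x=\cos(2/\sqrt m)$ and $y=\cos(1/\sqrt m)$. The product formula for cosines gives
\[
\E(\chi_\tau\chi_{\tau'})=\tfrac12\bigl\{x^{m(1+o)/2}+x^{m(1-o)/2}\bigr\}-y^{2m}=x^{m/2}\cosh\bigl(\tfrac{mo}2\log x\bigr)-y^{2m}.
\]
We have $x=2y^2-1\le y^4$, and $|\log x|\le4/m$ for $m\ge4$. Therefore
\[
\E(\chi_\tau\chi_{\tau'})\le\cosh(2o)-1\le3o^2 .
\]
Let $\mathcal L$ be the likelihood ratio of the uniform mixture of alternatives to the null, for the whole sample. With $\tau,\tau'$ independent and uniform,
\[
\E_0\mathcal L^2=\E_{\tau,\tau'}\Bigl\{1+\tfrac12c_*a^2b\,\|\varphi'\|_{L_2}^2\,\E(\chi_\tau\chi_{\tau'})\Bigr\}^n\le\E\exp(Cc_1^2mo^2)\le(1-2Cc_1^2)^{-1/2}.
\]
Here we used $na^2b\le c_1^2m$ and the fact that $\sqrt m\,o$ is subgaussian with variance proxy one. For small $c_1$, the right side is at most $5/4$. The total variation distance between the mixture and the null is then at most $\frac12(\E_0\mathcal L^2-1)^{1/2}\le\frac14$, which proves the lemma.
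\end{proof}

For Theorem~\ref{thm:hilbert}(a), let $q_0=2\beta+m_0$ and take
\[
m=\min\bigl\{q-2\beta,\ m_0\lceil n^{2/(2\beta+1)}\rceil\bigr\},\qquad b=1/(2\sqrt m).
\]
The separation in Lemma~\ref{lem:hidden} then has order $m^{1/4}n^{-1/2}\asymp\rho_n$.

For (b), let $p=2\gamma/(2+\gamma)$, so that $1/p=1/2+1/\gamma$. Take
\[
\cW=\{w\in\ell_2:|w_j|\le c_\gamma j^{-1/p}\text{ for all }j\},
\]
with $c_\gamma\le1$ small enough that $\cW\subseteq\cY$. Discarding the coordinates beyond $k$ and rounding the others to multiples of $k^{-1/p}$ causes an error $O(k^{-1/\gamma})$. The logarithm of the number of rounded vectors is at most $\sum_{j\le k}\log\{3(k/j)^{1/p}\}=O(k)$. Hence $\log\cN(\delta,\cW,d)=O(\delta^{-\gamma})$. Apply Lemma~\ref{lem:hidden} with $\beta=1$, $m=m_0\lceil n^{p/(1+p)}\rceil$ and $b=c_\gamma(m+2)^{-1/p}$. The separation has order $n^{-1/(1+p)}=n^{-(2+\gamma)/(2+3\gamma)}$. \qed

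\end{document}
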